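# Optimal Density Approximation and Estimation Using Mixtures of Known Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein polynomial model is a mixture of completely known densities, and its high-order accuracy requires a target that is bounded away from zero. We ask how accurate the best mixture of $N$ known components can be when the target may vanish. On an interval, unimodal components cannot beat the order $(N\log N)^{-2}$, however smooth the targets are. We construct one sequence of oscillating components such that, for every $\beta>0$, each $\beta$-Hölder density is an exact mixture of the sequence, with uniform remainder $\mathcal O(N^{-\beta})$ after $N$ terms. This order is optimal even among linear spaces. The penalized maximum likelihood estimate in the resulting model is adaptively minimax in Hellinger distance, with no logarithmic loss. In dimension $d\ge2$ the linear order $N^{-\beta/d}$ remains attainable for $\beta<2d/(d-1)$, but every choice of components eventually saturates. For $d\ge7$ and $\beta\ge4$ the best possible error is $N^{-2/(d-3)+o(1)}$.

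**Keywords:** Bernstein polynomials; Density estimation; Maximum likelihood; Mixture model; Model selection; Saturation; Widths.

*AMS subject classifications.* Primary 62G07, 41A46; secondary 41A29, 62G20.

## 1 Introduction

Suppose that $x_1,\dots,x_n$ are drawn independently from an unknown density $f$ on $[0,1]$. The log-likelihood $\ell(g)=\sum_j\log g(x_j)$ is unbounded over all densities, so it must be maximized over a smaller family that approximates $f$. Guan (2014) chose the Bernstein polynomial model $\mathscr D_m$, which consists of the mixtures of the distributions beta$(i+1,m-i+1)$, $0\le i\le m$. These models are nested and their components contain no unknown parameter. The log-likelihood is therefore concave on a simplex, and every EM iterate is a density.

The model rests on a theorem of Lorentz (1963): a strictly positive function of smoothness $\beta$ is within $\mathcal O(m^{-\beta/2})$ of a polynomial of degree $m$ with nonnegative Bernstein coefficients. For noninteger $\beta$, Holtz, Nazarov and Peres (2011) turned this into an exact series with nonnegative terms, again for positive functions. Guan ends by suggesting that other approximation schemes could serve as models. This raises a question.

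*Is the need for a positive target a defect of the beta components, or is it the price of using known components at all?*

The standard alternatives point to the second answer. Splines with nonnegative B-spline coefficients may be only second-order accurate for nonnegative functions (de Boor and Daniel, 1974). Rousseau (2010) obtains higher orders with beta mixtures, but lets the components vary and restricts the zeros of $f$. Shape-preserving widths (Konovalov and Leviatan, 2003) admit every nonnegative member of a linear space, and such a set is in general not a finite mixture model. The theory of convex aggregation (Dalalyan and Sebbar, 2017; Baraud and Birgé, 2018; Compton et al., 2026) takes the components as given. We know of no earlier determination of the best choice of components for a Hölder class with zeros.

We show that the answer depends on the dimension. On an interval, known components lose nothing in order against arbitrary linear approximation. In several dimensions they do lose, and we find the exact saturation exponent when $d\ge7$.

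Several ideas come from extended formulations in optimization. Folding is due to Ben-Tal and Nemirovski (2001). Hrubeš (2012) applied it to squared distances, and Bogomolov et al. (2015) used products of such factorizations for cyclic polytopes. Applied cell by cell for a fixed $\beta$, these constructions would lose a power of $\log N$. We remove that loss, for all $\beta$ at once, by a multiscale expansion with nonnegative terms. In several dimensions we use the decomposition of Fefferman and Phong (1978). We also let distant regions share a component, as Shitov (2014) and Kwan, Sauermann and Zhao (2022) do for polytopes.

Section 2 constructs the model and Section 3 selects its size. Section 4 gives the optimal rates, and Section 5 gives examples. All theorems are proved in the Appendix.

## 2 Methodology

### 2.1 Mixture Widths

Write $\beta=r+\alpha$, where $r$ is an integer and $0<\alpha\le1$. Let $\|f\|_\beta$ be the largest among the uniform norms of the derivatives of order at most $r$ and the $\alpha$-Hölder constants of those of order $r$.

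Let $\mathscr F_1(\beta,L)$ be the set of all densities on $[0,1]$ with $\|f\|_\beta\le L$. For $d\ge2$, let $\mathscr F_d(\beta,L)$ consist of the densities on $[0,1]^d$ that extend to a nonnegative function on $\mathbb R^d$ with norm at most $L$. Throughout, $L$ is fixed and sufficiently large in terms of $\beta$ and $d$.

**Definition 1.** The *mixture width* is
$$
W_N(\beta,d)=\inf_{\phi_1,\dots,\phi_N}\ \sup_{f\in\mathscr F_d(\beta,L)}\ \inf_{p}\ \sup_u\Big|f(u)-\sum_{i=1}^Np_i\phi_i(u)\Big|,
$$
where the $\phi_i$ are densities on $[0,1]^d$ and $p$ is a probability vector.

### 2.2 The Folded Bernstein Model

Let $T_0(t)=t$ and $T_{l+1}=1-|2T_l-1|$ be the iterates of the tent map. Put
$$
e_1(t)=t,\quad e_2(t)=1-t,\quad e_{2l+3}=(2T_l-1)_+,\quad e_{2l+4}=(1-2T_l)_+\qquad(l\ge0).
$$
We number the products of these functions by prime factorization:
$$
w_\nu=e_1^{k_1}e_2^{k_2}e_3^{k_3}\cdots\quad\text{if}\quad\nu=2^{k_1}3^{k_2}5^{k_3}\cdots.
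$$
Thus $0\le w_\nu\le1$ and $w_{\nu\nu'}=w_\nu w_{\nu'}$. The indices $2^i3^{m-i}$ give the usual beta components, up to normalization.

Dyadic intervals are taken half-open, except at the endpoint $1$. For each dyadic interval $I\subset[0,1]$ and each $w_\nu\not\equiv0$, rescale $w_\nu$ to $I$, extend it by zero, and normalize it to a density. List these densities as $\phi_1,\phi_2,\dots$ in nondecreasing order of $\nu^2/|I|$. In particular $\phi_1\equiv1$. The *folded Bernstein models* are the nested sets
$$
\mathscr M_N=\operatorname{conv}\{\phi_1,\dots,\phi_N\}.
$$

**Theorem 2.1.** *For every $\beta>0$ and $f\in\mathscr F_1(\beta,L)$ there are weights $p_i\ge0$ with $\sum_ip_i=1$ such that $f=\sum_{i\ge1}p_i\phi_i$ and*
$$
0\le f(t)-\sum_{i=1}^Np_i\phi_i(t)\le C_\beta LN^{-\beta}\qquad(0\le t\le1,\ N\ge1).
$$

### 2.3 The Likelihood and the EM Algorithm

Let $\hat f_N$ be any maximizer of $\ell$ over $\mathscr M_N$. The EM update has the same form as in the Bernstein model:
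$$
p_i\ \longleftarrow\ \frac1n\sum_{j=1}^n\frac{p_i\phi_i(x_j)}{\sum_{l\le N}p_l\phi_l(x_j)}.
$$
The components are linearly dependent, so the weights are not identifiable. This does not affect the results below.

## 3 Model Selection

Let $\hat N$ maximize $\ell(\hat f_N)-10N$ over $1\le N\le n$, and put $\hat f=\hat f_{\hat N}$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $K(f,g)=\int f\log(f/g)$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every density $f$,*
$$
\mathrm E\,H^2(\hat f,f)\le C\min_{N\le n}\Big\{\frac Nn+\inf_{g\in\mathscr M_N}K(f,g)\Big\}.
$$

This bound converts approximation rates into estimation rates. Its proof combines concavity of the log-likelihood with the volume argument used by Compton et al. (2026, Theorem 2) to bound local entropy.

## 4 Asymptotic Results

**Theorem 4.1.**

(i) *For every $\beta>0$, $W_N(\beta,1)\asymp N^{-\beta}$, and the models $\mathscr M_N$ attain this order.*

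(ii) *For any $N\ge2$ unimodal densities on $[0,1]$, some density proportional to $(t-t_0)^2$, $t_0\in[0,1]$, is at uniform distance at least $c(N\log N)^{-2}$ from all their mixtures. The constant $c>0$ is absolute.*

Part (ii) covers beta densities, B-splines and truncated normal densities, with arbitrary locations and scales. It shows that oscillating components are necessary.

**Theorem 4.2.** *For every $\beta>0$ and $0<\delta<1$,*
$$
\sup_{f\in\mathscr F_1(\beta,L)}\mathrm E\,H^2(\hat f,f)=\mathcal O\big(n^{-\beta/(\beta+1)}\big),\qquad
\sup_{f\in\mathscr F_1(\beta,L),\,f\ge\delta}\mathrm E\,H^2(\hat f,f)=\mathcal O\big(n^{-2\beta/(2\beta+1)}\big).
$$
*Both orders are minimax. The estimate does not depend on $\beta$, $L$ or $\delta$.*

**Theorem 4.3.** *Let $d\ge2$.*

(i) *If $\beta<2d/(d-1)$, then $W_N(\beta,d)\asymp N^{-\beta/d}$.*

(ii) *For every $\beta$, $W_N(\beta,d)\ge cN^{-2/\kappa_d}$, where $\kappa_d=\max\{(d-1)/2,\,d-3\}$.*

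(iii) *Let $\beta\ge4$. If $d\le7$, then $W_N(\beta,d)\le N^{-4/(d+1)+o(1)}$. If $d\ge7$, then*
$$
W_N(\beta,d)=N^{-2/(d-3)+o(1)}.
$$

**Remark 1.** The components can be made polynomial. The Bernstein operator $\mathbb B_m$ is a positive contraction, and $\|\mathbb B_mf-f\|_\infty=\mathcal O(1/m)$ when $\beta\ge2$. Apply it to the partial sum in Theorem 2.1 and normalize. It follows that $\mathscr D_m$ contains $\mathcal O(m^{1/\beta})$ fixed densities whose mixtures approximate all of $\mathscr F_1(\beta,L)$ within $\mathcal O(1/m)$.

**Remark 2.** For integrated squared error, take the orthogonal series estimate on the span of $\mathscr M_N$ and project it onto $\mathscr M_N$ in $L_2$. The series estimate has integrated variance at most $LN/n$, and projection onto a convex set is a contraction. The MISE is therefore $\mathcal O(N/n+N^{-2\beta})$. With $N\asymp n^{1/(2\beta+1)}$ this is the usual minimax order, with zeros allowed.

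**Remark 3.** Folding one coordinate and interpolating linearly in the others suggests the saturation exponent $2/(d-1)$. Part (iii) shows that this is wrong for every $d\ge4$. The better components lie along paraboloids that touch the zero set of $f$ at one place and stay away from it elsewhere.

## 5 Examples

### 5.1 A Density with an Interior Zero

The density $(3t-2)^2$ belongs to no $\mathscr D_m$, because Bernstein densities are positive on $(0,1)$. Since $2/3$ is a fixed point of the tent map, identity (1) below gives
$$
(3t-2)^2=\sum_{l\ge0}\tfrac34\,4^{-l}\cdot4\{1-2T_l(t)\}_+ .
$$
This is a mixture of folded components with geometric weights. The remainder after $M$ terms is at most $4^{1-M}$.

### 5.2 Exponents in Several Dimensions

The table lists exponents $\sigma$ in the error $N^{-\sigma+o(1)}$ for $\beta\ge4$. The attained entry for $d=2$ comes from Theorem 4.3(i).

| $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
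|---|---|---|---|---|---|---|
| Multilinear interpolation | 1 | 2/3 | 1/2 | 2/5 | 1/3 | $2/d$ |
| Attained here | 2 | 1 | 4/5 | 2/3 | 4/7 | $2/(d-3)$ |
| Exceeded by no model, for any $\beta$ | 4 | 2 | 4/3 | 1 | 2/3 | $2/(d-3)$ |

## 6 Concluding Remarks

On an interval, the positivity assumption behind the Bernstein model comes from the shape of its components. One nested sequence of known components serves every Hölder class at the optimal order. In several dimensions, saturation is a property of all mixtures with known components.

We have not determined the exponent for large $\beta$ when $2\le d\le6$, nor for $2d/(d-1)<\beta<4$. We report no simulations. The penalty constant $10$ comes from the proof and has not been tuned for finite samples.

## References

Ahmed, M., Cheung, T.-M., Hatami, H. and Sareen, K. (2024). Communication complexity and discrepancy of halfplanes. *Proc. SoCG*.

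Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.

Bogomolov, Y., Fiorini, S., Maksimenko, A. and Pashkovich, K. (2015). Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* 53.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Dalalyan, A. S. and Sebbar, M. (2017). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009.

de Boor, C. and Daniel, J. W. (1974). Splines with nonnegative B-spline coefficients. *Math. Comp.* 28.

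Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75.

Guan, Z. (2014). Efficient and robust density estimation using Bernstein type polynomials. arXiv:1404.7084.

Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.* 33.

Hrubeš, P. (2012). On the nonnegative rank of distance matrices. *Inform. Process. Lett.* 112.

Konovalov, V. N. and Leviatan, D. (2003). Shape preserving widths of weighted Sobolev-type classes of positive, monotone and convex functions on a finite interval. *Constr. Approx.* 19.

Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* 375.

Lorentz, G. G. (1963). The degree of approximation by polynomials with positive coefficients. *Math. Ann.* 151.

Lorentz, G. G. (1966). *Approximation of Functions*. Holt, Rinehart and Winston.

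Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann. Statist.* 38.

Shitov, Y. (2014). Sublinear extensions of polygons. arXiv:1412.0728.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix: Proofs

### A.1 Proof of Theorem 2.1

**Lemma 1.** *Let $g\ge0$ on a compact interval $I$, and let $g^{(r)}$ have $\alpha$-Hölder constant at most $L$. There is a polynomial $P$ of degree at most $r$ with $(g-L|I|^\beta)_+\le P\le g$ on $I$.*

*Proof.* Put $\varepsilon=L|I|^\beta$. Each point of $I$ imposes a closed convex constraint on $P\in\mathbb R^{r+1}$, and any $r+1$ distinct points confine $P$ to a compact set. By Helly's theorem it suffices to satisfy the constraints at $r+2$ points $t_0<\dots<t_{r+1}$.

Let $\omega_i=\prod_{j\ne i}(t_i-t_j)^{-1}$ and $\lambda=t_{r+1}-t_0$. Values $y_i$ are interpolated by a polynomial of degree at most $r$ exactly when $\sum\omega_iy_i=0$. We have $|\omega_i|\ge\lambda^{-r-1}$. The recursion and the mean value theorem for divided differences show that $D=\sum\omega_ig(t_i)$ satisfies
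$$
|D|\le L\lambda^{\alpha-1}\le\varepsilon\min_i|\omega_i|.
$$
Changing the signs of all $\omega_i$ if necessary, assume $D\ge0$. Start from $y_i=g(t_i)$, and continuously lower each $y_i$ with $\omega_i>0$ to $(g(t_i)-\varepsilon)_+$. If all these values reach zero, the final sum $\sum\omega_iy_i$ is nonpositive. Otherwise one of them falls by the full amount $\varepsilon$, and the final sum is again nonpositive. So the sum vanishes at some stage. ∎

**Lemma 2.** *Let $A>0$. Every polynomial $P\ge0$ on $[0,1]$ of degree at most $r$ has an expansion $P=\sum_\nu c_\nu w_\nu$ with $c_\nu\ge0$ and $\sum_\nu c_\nu\nu^A\le C_{r,A}\|P\|_\infty$.*

*Proof.* Iterate the identity $(U-V)^2=(|U|-|V|)^2+4U_+V_-+4U_-V_+$, starting from $U=2t-1$ and $V=2c-1$. For $t,c\in[0,1]$ this gives
$$
(t-c)^2=\sum_{l\ge0}4^{-l}\{e_{2l+4}(c)e_{2l+3}(t)+e_{2l+3}(c)e_{2l+4}(t)\}.\tag{1}
$$
The $i$th prime is $\mathcal O(i^2)$. Hence $t$, $1-t$ and $(t-c)^2$ have expansions with $\sum c_\nu\nu^A\le C_A$. This weighted sum is multiplicative under products of expansions.

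Now factor $P$ over the reals. Its zeros in $(0,1)$ have even multiplicity. A linear factor that is nonnegative on $[0,1]$ is a nonnegative combination of $t$ and $1-t$. An irreducible quadratic factor is $(t-c)^2$ plus a positive constant, and for $c\notin[0,1]$ this square is a product of two nonnegative linear factors.

Thus $P=\sum\lambda_jP_j$ with $\lambda_j\ge0$, where each $P_j$ has degree at most $r$ and is a product of factors $t$, $1-t$ and $(t-c)^2$ with $c\in[0,1]$. Each $P_j$ has leading coefficient $\pm1$, so $\int P_j\ge c_r>0$ by equivalence of norms. Therefore $\sum\lambda_j\le\|P\|_\infty/c_r$. ∎

Apply Lemma 1 to $f$ on $[0,1]$, then to the remainder on each half, and so on. Subtracting a polynomial of degree at most $r$ does not change the Hölder constant of the $r$th derivative. After level $j$ the remainder lies between $0$ and $L2^{-j\beta}$. Hence
$$
f=\sum_{I\text{ dyadic}}P_I1_I,\qquad0\le P_I\le2^\beta L|I|^\beta\ \text{ on }I.
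$$
Expand each $P_I$ on $I$ by Lemma 2 with $A=2\beta+2$. This gives $f=\sum p_i\phi_i$ with $p_i\ge0$, and integration gives $\sum p_i=1$.

The number of pairs $(I,\nu)$ with $\nu^2/|I|\le X$ is at most $\sum_\nu2X/\nu^2<4X$. For $X=N/4$, all of them occur among the first $N$ components. Each $t$ lies in one interval of each level, so the remaining terms contribute at most
$$
CL\sum_{j\ge0}2^{-j\beta}\min\{1,(2^j/X)^{\beta+1}\}\le C'LX^{-\beta}.\qquad∎
$$

### A.2 Proof of Theorem 3.1

Fix $N_0\le n$ and $g_0\in\mathscr M_{N_0}$. By mixing in an arbitrarily small amount of $\phi_1$, we may assume $g_0>0$. Let $\Lambda(g)=\prod_jg(x_j)/g_0(x_j)$, let $\mathrm E_0$ denote expectation under $g_0$, and put $a=63/256$.

For given $N$ and $\rho>0$, the set
$$
B=\{g\in\operatorname{conv}(\mathscr M_N\cup\{g_0\}):H(g,g_0)\le\rho\}
$$
is convex and has dimension at most $N$. Let $q$ be uniform on $(g_0+B)/2\subset B$. For $g\in B$ put $g_q=(63g+q)/64$. Convexity of $H^2$ gives $H(g,g_q)\le\rho/4$. Concavity of $\log\Lambda$ and the Cauchy–Schwarz inequality give
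$$
\Lambda(g)^a\le\{\operatorname{av}_q\Lambda(g_q)^{1/2}\}^{1/2}\{\operatorname{av}_q\Lambda(q)^{-1/128}\}^{1/2}.
$$
The points $g_q$ fill a copy of $B$ scaled by $1/128$ and contained in $B$. So the first average is at most $128^N\operatorname{av}_{u\in B}\Lambda(u)^{1/2}$. If $H(g,g_0)>\rho/2$, we may insert the indicator of $H(u,g_0)\ge\rho/4$ in this last average.

We have $\mathrm E_0\Lambda(u)^{1/2}\le e^{-nH^2(u,g_0)/2}$. For $q=(g_0+u)/2$ we also have $\int(g_0-q)^2/q\le H^2(g_0,u)$, and hence $\mathrm E_0\Lambda(q)^{-1}\le e^{n\rho^2}$. The Cauchy–Schwarz and Jensen inequalities now give
$$
\mathrm E_0\sup_B\Lambda^a\le128^{N/2}e^{n\rho^2/256},\qquad
\mathrm E_0\sup_{g\in B,\ H(g,g_0)>\rho/2}\Lambda(g)^a\le128^{N/2}e^{-3n\rho^2/256}.
$$
Use the first bound for $\rho=n^{-1/2}$ and the second for $\rho=2^jn^{-1/2}$, $j\ge1$. Since $10a>\frac12\log128$, the variable
$$
Z=\sum_{N\le n}e^{-10aN}\sup_{g\in\mathscr M_N}\Lambda(g)^ae^{nH^2(g,g_0)/256}
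$$
satisfies $\mathrm E_0Z\le C$.

The definition of $\hat f$ gives $nH^2(\hat f,g_0)/256\le\log Z+10aN_0$. By Jensen's inequality, $\mathrm E\log Z\le nK(f,g_0)+\log\mathrm E_0Z$. The triangle inequality and $H^2\le K$ complete the proof. ∎

### A.3 Proofs of Theorems 4.1 and 4.2

*Theorem 4.1(i).* For the upper bound, truncate the series in Theorem 2.1 and give the missing mass to $\phi_1$.

For every linear space of dimension $N$, some $F$ with $\|F\|_\beta\le1$ is at uniform distance at least $cN^{-\beta/d}$ from it on $[0,1]^d$ (Lorentz, 1966). Apply this to the span of the components and the constants, and use the density $1+c'(F-\int F)$. In every dimension we obtain
$$
W_N(\beta,d)\ge cN^{-\beta/d}.\tag{2}
$$

*Theorem 4.1(ii).* Suppose all the stated densities are approximated within $\varepsilon\le1/5$. Then each $(t-t_0)^2$ is within $\varepsilon$ of a nonnegative combination $g=\sum p_i\phi_i$ of the given components. With $\delta=\sqrt{5\varepsilon}$ and $t_0\le1-\delta$, we have $g(t_0+\delta)-2g(t_0)\ge2\varepsilon$. Since $p_i\sup\phi_i\le2$, some bounded component satisfies
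$$
\phi_i(t_0+\delta)\ge2\phi_i(t_0)+(\varepsilon/N)\sup\phi_i .
$$
A unimodal $\phi_i$ is nondecreasing up to any such $t_0$. It can therefore satisfy this inequality for at most $1+\log_2(N/\varepsilon)$ points $t_0\in\delta\mathbb Z$. Thus $\lfloor1/\delta\rfloor\le N\{1+\log_2(N/\varepsilon)\}$, which gives the claim. ∎

*Theorem 4.2.* Put $\varepsilon=C_\beta LN^{-\beta}$ and $G=\varepsilon+\sum_{i\le N}p_i\phi_i$, with the weights of Theorem 2.1. Then $f\le G\le f+\varepsilon$, and $g=G/\int G\in\mathscr M_N$ satisfies
$$
K(f,g)\le\int\{f\log(f/G)+G-f\}\le\int\min\{\varepsilon,\varepsilon^2/(2f)\}.
$$
Theorem 3.1 gives both upper bounds.

The second order is the classical minimax order (Tsybakov, 2009). For the first, take a smooth density $f_0$ that vanishes on $[0,1/2]$. Place there $M$ disjoint bumps $b_i$ of width of order $1/M$ and mass $\mu=cM^{-\beta-1}$. The densities
$$
\Big(1-\mu\sum_i\omega_i\Big)f_0+\sum_i\omega_ib_i,\qquad\omega\in\{0,1\}^M,
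$$
belong to the class. Changing $\omega_i$ costs $\mu$ in total variation and contributes $\mu$ to $H^2$ on the support of $b_i$. Choose $M\asymp n^{1/(\beta+1)}$ with $n\mu\le1/2$. Assouad's lemma gives risk at least $c'M\mu\asymp n^{-\beta/(\beta+1)}$. ∎

### A.4 Proof of Theorem 4.3(ii)

From now on $k=d-1$, and points are written $u=(x,y)$ with $x\in\mathbb R^k$. We use the smoothing effect of averaging along lines, as in discrepancy bounds for halfplanes (Ahmed et al., 2024). We apply it one coordinate at a time, in the manner of direct-sum arguments (Bar-Yossef et al., 2004).

*Step 1: a factorization.* Let $\Omega=[0,1]^k\times\mathbb R/\mathbb Z$, $\eta=1/(4k)$ and $0<\delta\le1/2$. It suffices to prove that $W_N<\eta\delta^2$ implies $N\ge c\delta^{-\kappa_d}$.

For $v=(a,b)\in\Omega$, consider the smooth density
$$
f_v(x,y)=1-\cos2\pi(y-a\cdot x-b+\delta).
$$
By assumption there are densities $\phi_i$ and weights $\psi_i(v)$ with $|f_v-\sum_i\psi_i(v)\phi_i|\le\eta\delta^2$, with room to spare. Unbounded components cannot be used and are dropped. By continuity in $v$ and a small perturbation, we may take all $\phi_i,\psi_i$ measurable and bounded away from zero.

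Let $x,a,y$ be independent and uniform, and put
$$
\xi_j=\Big(a_1,\dots,a_j,\ x_{j+1},\dots,x_k,\ y-\sum_{l\le j}a_lx_l\Big),\qquad0\le j\le k.
$$
This is a Markov chain with uniform marginals on $\Omega$. Its transitions commute with the map $\tau$ that adds $\delta$ to the last coordinate. We have $f_{\xi_k}(\xi_0)=1-\cos2\pi\delta\ge8\delta^2$ and $f_{\tau\xi_k}(\xi_0)=0$.

Rescale all $\psi_i$ by a common constant so that $S=\sum_i\phi_i(\xi_0)\psi_i(\xi_k)$ has mean one. Then
$$
S\le2,\qquad\sum_i\phi_i(\xi_0)\psi_i(\tau\xi_k)\le\eta,\qquad\sum_i\int\phi_i\int\psi_i\le\delta^{-2}.\tag{3}
$$

*Step 2: smoothing.* For complex $U,V\in L_2(\Omega)$,
$$
\big|\mathrm E\,U(\xi_{j-1})\{V(\xi_j)-V(\tau\xi_j)\}\big|\le4\sqrt\delta\,\|U\|_2\|V\|_2.\tag{4}
$$
To see this, expand in Fourier series in the last coordinate. At frequency $m\ne0$ the transition has kernel $e^{-2\pi\mathrm ima_jx_j}$ on $L_2[0,1]$, whose norm is at most $|m|^{-1/2}$ by Plancherel's theorem. The difference contributes the factor $|1-e^{2\pi\mathrm im\delta}|\le(4\pi|m|\delta)^{1/2}$, and it removes $m=0$.

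*Step 3: one transition.* Define
$$
\Phi_{ij}(\xi)=\mathrm E\{\phi_i(\xi_0)\mid\xi_j=\xi\},\qquad\Psi_{ij}(\xi)=\mathrm E\{\psi_i(\xi_k)\mid\xi_j=\xi\},\qquad\rho_{ij}=\Phi_{ij}/\Psi_{ij}.
$$
Let $Q$ be the joint law of an index $i$ and the chain with density $\phi_i(\xi_0)\psi_i(\xi_k)$. Under $Q$, the pair $(i,\xi_j)$ has density $\Phi_{ij}\Psi_{ij}$.

Put $\Gamma_j=\rho_{i,j-1}(\xi_{j-1})/\rho_{ij}(\xi_j)$ and $T=\eta^2/(16\delta)$, and let
$$
K_i(\xi,\xi')=\Phi_{i,j-1}(\xi)\Psi_{ij}(\xi')\min\{1,T\rho_{ij}(\xi')/\rho_{i,j-1}(\xi)\}.
$$
We have $\min(1,t)=\int t^{1/2+\mathrm i\sigma}\omega(d\sigma)$, where $\omega$ is the Cauchy law of scale $1/2$. Thus $K_i/\sqrt T$ is an average of products $U(\xi)V(\xi')$ with $|U|^2=\Phi_{i,j-1}\Psi_{i,j-1}$ and $|V|^2=\Phi_{ij}\Psi_{ij}$. Both squared norms equal $Q(i)$. Summing (4) over $i$ gives
$$
Q(\Gamma_j\le T)\le\sum_i\mathrm EK_i(\xi_{j-1},\xi_j)\le\sum_i\mathrm E\,\Phi_{i,j-1}(\xi_{j-1})\Psi_{ij}(\tau\xi_j)+4\sqrt{T\delta}\le2\eta.
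$$
The last sum equals $\mathrm E\sum_i\phi_i(\xi_0)\psi_i(\tau\xi_k)$ by the Markov property, and we bounded it by (3).

*Step 4: telescoping.* Let $Y=\Psi_{i0}(\xi_0)\Phi_{ik}(\xi_k)$. Then $\prod_j\Gamma_j=\phi_i(\xi_0)\psi_i(\xi_k)/Y\le2/Y$, so
$$
Q(Y\le2T^{-k})\ge1/2.\tag{5}
$$
The Cauchy–Schwarz inequality and (3) give
$$
\mathrm E_QY^{-1/2}\le\sum_i\Big(\int\phi_i\int\psi_i\Big)^{1/2}\le\sqrt N/\delta.
$$
With (5), this yields $N\ge\delta^2T^k/8=c\,\delta^{-(d-3)}$.

Next, for $j=0$ and for $j=k$, the density $(\Phi_{ij}\Psi_{ij})(\xi_j)$ is below $1/(5N)$ with $Q$-probability at most $1/5$. The product of these two densities is $\phi_i(\xi_0)\psi_i(\xi_k)Y\le2Y$. By (5), $(5N)^{-2}\le4T^{-k}$. Hence $N\ge c\,\delta^{-(d-1)/2}$. ∎

### A.5 A Local Form for Nonnegative Functions

For the upper bounds it suffices to approximate within $\mathcal O(\varepsilon)$ by nonnegative combinations of $N$ fixed bounded nonnegative functions, which we call *generators*. Indeed, adding $(\varepsilon/N)\sup\varphi$ to each generator $\varphi$ makes its integral positive. Normalizing then gives a mixture with error $\mathcal O(\varepsilon)$.

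Partitions into cubes are understood to be half-open. We shall use the following consequence of the equivalence of norms.

**(P)** A positive polynomial of bounded degree, whose maximum and minimum on a box have ratio close enough to one, has positive coefficients in the tensor Bernstein basis of that box.

Put $\Pi=[0,1]^k\times[-1,1]$. The next lemma is a dyadic version of the Fefferman–Phong decomposition.

**Lemma 3.** *Let $2<\beta\le4$, let $f\ge0$ on $\mathbb R^d$ with $\|f\|_\beta\le1$, and let $h\le1$ be a power of two. The unit cube has a partition into dyadic cubes $D$, of sides $\lambda\ge h$, on which $|\nabla^jf|\le C\lambda^{\beta-j}$ for $j\le r$ and one of the following holds.*

(a) *$\lambda=h$.*

(b) *$f\ge c\lambda^\beta$ on $D$.*

(c) *Stretch $D$ about its centre by a fixed odd factor in a suitable coordinate direction, and rescale the resulting box to $\Pi$ with that direction last. There,*
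$$
\lambda^{-\beta}f=F(x)+g(x,y),\qquad g\asymp z^2,\qquad z=y-\gamma(x),
$$
*where $F\ge0$ on $\mathbb R^k$, $|\gamma|\le1/2$, and $\|F\|_\beta+\|g\|_\beta+\|\gamma\|_{\beta-1}\le C$.*

*Proof.* Taylor's formula applied to $f(u\pm v)\ge0$ gives, for all $t>0$ and all $v$,
$$
t|\nabla f|+t^3|\nabla^3f|\le C(f+t^2|\nabla^2f|+t^\beta),\qquad v^{\mathsf T}\nabla^2f\,v\ge-2f-C|v|^\beta.\tag{6}
$$
The third derivative is present only if $\beta>3$.

Fix a small $\theta$ and then a large $B$. For a cube $D$ with centre $u$ put $f_D(v)=(B\lambda)^{-\beta}f(u+B\lambda v)$. This function also satisfies (6). Starting from the unit cube, subdivide as long as $\lambda>h$ and $\max\{f_D(0),|\nabla^2f_D(0)|\}<1$.

For a terminal cube, (6) applied to its parent shows that $\|f_D\|_\beta\le C$ on $[-1,1]^d$, with $C$ independent of $\theta$ and $B$. For the unit cube this bound is immediate. If $f_D(0)\ge\theta^4$, then (b) holds for large $B$.

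Suppose now that $\lambda>h$ and $f_D(0)<\theta^4$. Then the Hessian at $0$ has operator norm at least one. By (6), $|\nabla f_D(0)|\le C\theta^2$ and the least eigenvalue of the Hessian is at least $-C\theta^{\beta-2}$. Its trace is therefore at least $1/2$. Hence some coordinate $y$ has $\partial_y^2f_D\ge1/(4d)$ on a cube $[-c_0,c_0]^d$, with $c_0$ independent of $\theta$ and $B$.

For $|x|_\infty\le\theta$, the function $\partial_yf_D(x,\cdot)$ has a unique zero $\gamma(x)$ in this cube, and $|\gamma|\le C\theta\le c_0/4$. The implicit function theorem bounds $\|\gamma\|_{\beta-1}$. Put $F(x)=f_D(x,\gamma(x))\ge0$. Since $\nabla F=\nabla_xf_D(x,\gamma(x))$, the norm $\|F\|_\beta$ is bounded. Also $f_D-F\asymp(y-\gamma)^2$.

Extend $F$ by a cutoff equal to one on the base of $D$. Stretching $D$ until its half-height lies in $[c_0/2,c_0]$ gives (c). ∎

### A.6 Proof of Theorem 4.3(i)

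The lower bound is (2). For $\beta\le2$, multilinear interpolation gives the upper bound. Let $2<\beta<2d/k$. We obtain error $\mathcal O(h^\beta)$ with $\mathcal O(h^{-d})$ generators.

Call the dyadic cubes of side $h$ *cells*, and include the cubic tensor Bernstein basis of every cell. On a cube of Lemma 3 with $\lambda/h$ bounded, approximate $f$ by zero. In case (b) with $\lambda/h$ large, use Taylor polynomials on the cells and (P).

In case (c), work on $\Pi$ and put $t=h/\lambda$. Multilinear interpolation approximates $F$ within $\mathcal O(t^\beta)$ with $\mathcal O(t^{-\beta k/2})$ generators. On each cell replace $g$ by its Taylor polynomial plus $Ct^\beta$, which is nonnegative. Since $|\nabla g|\le C|z|$, this polynomial has oscillation $\mathcal O(|z|t+t^2)$ and central value at least $cz^2$, where $z$ is taken at the centre.

Choose constants $1\ll B_1\ll B_2$, with $B_2$ an integer. Call a cell *active* if $|z|\le B_1t$ at its centre. Repeat the polynomial of each active cell along its vertical column, with a period of $B_2$ cells. Each other cell receives at most one copy. A copy has size $\mathcal O(B_1^2t^2)$ and lands where $|z|\ge cB_2t$. After subtracting the copies, (P) therefore applies on every inactive cell.

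It remains to approximate the periodized polynomials. Put $M=\lceil t^{1-\beta/2}\rceil$. Interpolate each active polynomial multilinearly in $x$, with $M$ subdivisions per side. On each vertical grid line use Lemma 2 with $A=2/\eta$, truncated at $\nu\le M^\eta$. The error is $\mathcal O(t^2M^{-2})=\mathcal O(t^\beta)$.

After periodization this takes $\mathcal O(t^{-k}M^{k+\eta})=\mathcal O(t^{-\kappa})$ generators, where $\beta k/2<\kappa<d$ for small $\eta$. Include them, and those for $F$, restricted to $D$, for every dyadic $D$ and every coordinate direction. Their total number is at most
$$
C\sum_{\text{dyadic }\lambda\ge h}\lambda^{-d}(\lambda/h)^\kappa=\mathcal O(h^{-d}).\qquad∎
$$

### A.7 Proof of Theorem 4.3(iii)

**Lemma 4.** *Let $k\le6$, $R\ge1$ and $\eta>0$. Uniformly in $c\in\mathbb R^k$ and $t\in\mathbb R$, there are $\mathcal O(R^{4+\eta})$ points $\nu\in\mathbb Z^k$ with $|\nu|_\infty\le R$ and $\big||\nu|^2+c\cdot\nu-t\big|\le1$.*

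*Proof.* It suffices to take $k=6$, fix $\nu_5$ and $\nu_6$, and prove the bound $\mathcal O(R^{2+\eta})$. Put $q_j(m)=m^2+\lfloor c_jm\rfloor$. The integer $\sum_{j\le4}q_j(\nu_j)$ has $\mathcal O(1)$ possible values. By orthogonality and Hölder's inequality, each value has at most
$$
\max_j\int_0^1\Big|\sum_{|m|\le R}e^{2\pi\mathrm i\theta q_j(m)}\Big|^4d\theta
$$
representations. The integral counts the solutions of $q_j(m_1)+q_j(m_2)=q_j(m_3)+q_j(m_4)$.

Since $q_j$ takes each value $\mathcal O(1)$ times, $\mathcal O(R^2)$ solutions have $m_3\in\{m_1,m_2\}$. For the others, fix $m_4$ and $\sigma=m_1+m_2-m_3$. The identity
$$
m_1^2+m_2^2-m_3^2=\sigma^2-2(m_1-\sigma)(m_2-\sigma)
$$
leaves $\mathcal O(1)$ values for the nonzero integer $(m_1-\sigma)(m_2-\sigma)$. The divisor bound then leaves $\mathcal O(R^\eta)$ solutions. ∎

Let $2\le d\le7$, and let $1/s$ be a large integer. For an integer $J\ge0$ and $h=s^J$, let $\mathscr G_J$ be the class of smooth $g$ on $\Pi$ such that, for some $\gamma$ and $z=y-\gamma(x)$,
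$$
g\asymp z^2+h^4,\qquad|\nabla^jg|\le C_jh^{4-j}\ \ (j\ge4),\qquad|\gamma|\le\tfrac12,\qquad|\nabla^2\gamma|\le Cs^2.\tag{7}
$$
The constants in (7) are arbitrary but independent of $s$. The derivatives of lower order are then bounded, by interpolation.

**Lemma 5.** *There is $C_0=C_0(d)$ with the following property. Fix $J$, $A$, $0<\eta<1$ and the constants in (7). For small $s$, one family of $\mathcal O(s^{-C_0}h^{-d-1-k\eta})$ generators approximates every $g\in\mathscr G_J$ within $s^A$.*

*Proof.* We use induction on $J$. For $J=0$ we have $g\asymp1$. Use Taylor polynomials of high degree on cubes of side $s$, and (P). Now let $J\ge1$.

*Step 1: boxes along paraboloids.* Divide $\Pi$ into columns with bases $s(m+[0,1]^k)$, $m\in\mathbb Z^k$. Consider the $\mathcal O(s^{-k-2})$ paraboloids
$$
\pi(x)=|x|^2+a\cdot x+b,\qquad a\in s\mathbb Z^k,\quad b\in s^2\mathbb Z,\quad|a|,|b|\le C.
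$$
For a large constant $B$, define
$$
\Theta_{\pi,m}(x',y')=\big(sm+sx',\ \pi(sm)+s\nabla\pi(sm)\cdot x'+Bs^2y'\big).
$$
Its image $D_{\pi,m}=\Theta_{\pi,m}(\Pi)$ is a box over the base of column $m$, on which $y=\pi(x)+\mathcal O(s^2)$.

Given $g$, choose $\bar a\in s\mathbb Z^k$ nearest to $a_0=\nabla\gamma(0)$, and $b_m\in s^2\mathbb Z$ nearest to $\gamma(sm)$. The paraboloid $\pi_m(x)=b_m+\bar a\cdot(x-sm)+|x-sm|^2$ belongs to our family. By (7),
$$
\pi_m(x)-\gamma(x)=|x-sm|^2+(\bar a-a_0)\cdot(x-sm)+\mathcal O(s^2)\qquad\text{on }[0,1]^k.\tag{8}
$$
Call $D_{\pi_m,m}$ the *active box* of column $m$. It lies in $\Pi$, and for large $B$ its middle half contains the graph of $\gamma$ in that column. So $|z|\le2Bs^2$ on active boxes, and $g\ge cs^4$ off them.

The function $g_m=s^{-4}g\circ\Theta_{\pi_m,m}$ belongs to $\mathscr G_{J-1}$, with new constants. Indeed, $z$ is rescaled by $Bs^2$, the Hessian of $\gamma$ is divided by $B$, and the linear part of $\Theta_{\pi_m,m}$ has norm $\mathcal O(s)$.

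*Step 2: sharing.* Put $q=\lceil s^{-\eta}\rceil$. For each paraboloid $\pi$, each residue class in $(\mathbb Z/q\mathbb Z)^k$, and each generator $\varphi$ for $\mathscr G_{J-1}$, include the single generator
$$
\sum_{m'\text{ in the class}}(\varphi\circ\Theta_{\pi,m'}^{-1})\,1_{D_{\pi,m'}},
$$
restricted to $\Pi$. This multiplies the number of generators by $\mathcal O(q^ks^{-k-2})=\mathcal O(s^{-d-1-k\eta})$. By the induction hypothesis with $A+k+1$ in place of $A$, these generators approximate
$$
S=s^4\sum_m\ \sum_{m'\equiv m\ (\mathrm{mod}\ q)}(g_m\circ\Theta_{\pi_m,m'}^{-1})\,1_{D_{\pi_m,m'}}
$$
within $s^A/2$. The terms with $m'=m$ reproduce $g$ on the active boxes. The other terms are unwanted copies, each of size $\mathcal O(s^4)$.

*Step 3: the copies fit under $g$.* Fix a point $(x,y)\in\Pi$ in column $m'$. Suppose it receives a copy from $m=m'+q\nu$, $\nu\ne0$. By (8),
$$
z/(sq)^2=|\nu|^2+c\cdot\nu+\mathcal O(q^{-2}),
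$$
where $c=\mathcal O(1/q)$ does not depend on $\nu$. Thus $R^2:=z/(sq)^2\ge1/2$ and $|\nu|\le2R$. In particular, for small $s$ the point is not in an active box.

By Lemma 4 and $R=\mathcal O(1/s)$, the copies at this point sum to at most
$$
Cs^4R^{4+\eta}\le C'z^2q^{-4}s^{-\eta}\le g/2.
$$
So $g-S$ vanishes on the active boxes and is at least $cs^4$ elsewhere.

*Step 4: the remainder.* The hyperplanes bounding all the boxes $D_{\pi,m}$ cut $\Pi$ into $\mathcal O(s^{-d(2k+2)})$ convex faces, of all dimensions. These faces do not depend on $g$. Each copy is $g$ composed with a translation and a bounded shear. On each face, therefore, $g-S$ is either zero or is at least $cs^4$ and is a sum of $\mathcal O(s^{-k})$ smooth functions with $j$th derivatives $\mathcal O(h^{-j})$.

Intersect the faces with a grid of cubes of side $s^{k+5}h$. On each piece where $g-S$ is nonzero, take its Taylor polynomial at a point of the piece. A fixed degree, depending on $A$, gives error at most $s^A/2$. The polynomial oscillates by $\mathcal O(s^5)$ over the cube, so (P) applies. The Bernstein bases restricted to the pieces add $\mathcal O(s^{-C_0}h^{-d})$ generators. This closes the induction. ∎

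We now prove the following statement by induction on $d\le7$.

**(Q)** For every $\eta>0$, there are $\mathcal O(h^{-d-1-\eta})$ generators that approximate on $[0,1]^d$, within $\mathcal O(h^4)$, every $f\ge0$ on $\mathbb R^d$ with $\|f\|_4\le1$.

For $d=1$, use linear interpolation with mesh $h^2$.

For $d\ge2$, first consider a function $g$ as in Lemma 3(c), with $\beta=4$. Fix a large $J$. Changing $h$ by a bounded factor, we may write $h=s^{J+1}$. Extend $g$, convolve it with a smooth fourth-order kernel of bandwidth $h$, and add $Ch^4$. The result differs from $g$ by $\mathcal O(h^4)$ and satisfies (7), except that we only know $|\nabla^2\gamma|\le C$.

To flatten the graph, divide the base of $\Pi$ into cubes of side $s^2$. Over each, choose an axis-parallel box of half-height $Bs^2$, centred at a height in $s^2\mathbb Z$, whose middle half contains the graph. After rescaling this box to $\Pi$ and dividing by $s^4$, the function belongs to $\mathscr G_J$.

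Give each of the $\mathcal O(s^{-2d})$ possible boxes its own generators from Lemma 5, with $A=4J+4$. Off the chosen boxes the function is at least $cs^4$, and Step 4 applies. The total is $\mathcal O(s^{-C_0-2d}h^{-d-1-k\eta'})$ for any $\eta'>0$. For large $J$ and small $\eta'$ this is $\mathcal O(h^{-d-1-\eta})$.

For a general $f$, apply Lemma 3. On a cube of side $\lambda$, the required accuracy after rescaling is $(h/\lambda)^4$. Cases (a) and (b) are treated as in Section A.6. In case (c), use the result just proved for $g$, and (Q) in dimension $d-1$ for $F$. Providing generators for all dyadic cubes and coordinate directions takes at most
$$
C\sum_{\text{dyadic }h\le\lambda\le1}\lambda^{-d}(\lambda/h)^{d+1+\eta}=\mathcal O(h^{-d-1-\eta})
$$
of them. This proves (Q), and hence part (iii)'s upper bound for $d\le7$.

Finally let $d>7$. Interpolate $f$ multilinearly in $d-7$ coordinates with mesh $h^2$, and apply (Q) on each seven-dimensional slice. The error is $\mathcal O(h^4)$, and the number of generators is
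$$
\mathcal O\big(h^{-2(d-7)}h^{-8-\eta}\big)=\mathcal O\big(h^{-2(d-3)-\eta}\big).
$$
Thus $W_N(\beta,d)\le N^{-2/(d-3)+o(1)}$ for $d\ge7$ and $\beta\ge4$. In these dimensions $\kappa_d=d-3$, so part (ii) gives the matching lower bound. ∎
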